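# The best possible speedup in relative estimation of a Bernoulli mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Central Limit Theorem suggests that estimating a Bernoulli mean $p$ to relative error $\epsilon$ with failure probability $\delta$ takes $z^2(1-p)/(p\epsilon^2)$ samples, where $z$ is the two-sided normal quantile. This is a speedup of $1/(1-p)$ over the Gamma Bernoulli Approximation Scheme (GBAS), and it has been regarded as the limit. It is shown here that a scheme valid for every $p$ can be faster for most $p$. For small $\delta$ and small $\epsilon\ln(1/\delta)$, the attainable running times are characterized, through the constant added to $z^2$, by the norm of a tridiagonal matrix. The best running time at one value of $p$ is the Central Limit count with $\delta$ replaced by $2\delta$. On a window of $m$ interval widths, $\delta$ is replaced by $\delta\sec(\pi/(m+2))$. The lower bound holds for all sequential schemes, and two stages suffice to match it.

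## 1 Introduction

Let $B_1,B_2,\ldots$ be independent Bernoulli random variables with unknown mean $p\in(0,1]$, and put $q=1-p$. Many Monte Carlo computations, from exact significance tests to approximate counting, end by estimating such a mean. An *$(\epsilon,\delta)$-randomized approximation scheme* (ras) reads the stream up to an integrable stopping time $T$, possibly using auxiliary randomness, and returns $\hat p$ with
$$
\mathbb P_p(|\hat p/p-1|>\epsilon)\le\delta\qquad\text{for every }p\in(0,1].
$$
Its running time is $\mathbb E_p(T)$. The scheme of Dagum, Karp, Luby, and Ross [4] has running time $k/p$ for a suitable $k$, and works as follows.

**DKLR**

1. Read the stream until $k$ ones have appeared. The gaps $R_1,\ldots,R_k$ are independent $\mathsf{Geo}(p)$ variables.
2. With $N_k=R_1+\cdots+R_k$, return $k/N_k$.

Huber's GBAS [8] smooths $N_k$ into a gamma variable, so that the law of the relative error is free of $p$. Both estimates can be improved by *tilting*, that is, by multiplying them by a constant that balances the two tails [6, 10].

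Let $Q$ be the upper tail of the standard normal distribution, and define $z$ by $2Q(z)=\delta$. For fixed $\delta$ and $\epsilon\to0$, GBAS uses $(1+o(1))z^2/(p\epsilon^2)$ samples. The Central Limit Theorem (CLT) suggests the smaller count
$$
z^2q/(p\epsilon^2). \tag{1}
$$
Sequential rules that attain such counts with asymptotic coverage are classical [11]; see also [3]. Huber [9] gave a two-stage version of DKLR with a guaranteed failure probability, whose speedup over GBAS approaches $1/(1-p)$. That factor is described there as the most any algorithm could achieve.

This raises a question. Is (1) really a barrier, and if not, which functions $p\mapsto\mathbb E_p(T)$ can be the running time of an ras?

The known lower bounds do not settle this. Stein and Wald [13] proved that a fixed sample size is optimal for fixed-width estimation of a normal mean, but in the worst case over the mean. Asparouhov [1] bounded the sample size of fixed-width Bernoulli intervals on average over $p$. Mendo and Hernando [10] found the best confidence that can be guaranteed when $k$ is fixed in advance. At an individual $p$, the bounds of [4, 8] lose a constant factor. Deep, Bassamboo, Juneja, and Zeevi [5] found the leading $\ln(1/\delta)$ term for fixed-width intervals.

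In fact (1) is not a barrier. For $\delta=0.01$ and small $\epsilon$, a speedup of $1.17/(1-p)$ is possible at any prescribed $p<1$ (Section 2.1). To describe everything that is possible, define the *gain* $\gamma(p)$ of a scheme by
$$
\mathbb E_p(T)=\frac{q}{p\epsilon^2}\left[z^2-2\ln\gamma(p)\right]. \tag{2}
$$
As $\delta\to0$,
$$
\delta=(2+o(1))\frac{e^{-z^2/2}}{z\sqrt{2\pi}}. \tag{3}
$$
So a scheme with gain $\gamma$ runs as fast as (1) predicts for failure probability $\gamma\delta$.

For a finite or infinite sequence of numbers $g_j\ge0$, let
$$
\lambda\big((g_j)\big)=\sup\Big\{2\sum_j g_ja_ja_{j+1}:\ \sum_j a_j^2=1,\ (a_j)\text{ finitely supported}\Big\}.
$$
This is the norm of the symmetric tridiagonal (Jacobi) matrix with zero diagonal and off-diagonal entries $g_j$. Also put
$$
\rho=\frac{1+\epsilon}{1-\epsilon},\qquad h=\tfrac12\ln\rho,\qquad x(p)=\frac{\ln(p/p_*)}{h},
$$
where $p_*\in(0,1)$ is a reference value chosen by the user. Note that $\epsilon\le h=\epsilon+O(\epsilon^3)$.

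Fix $b\in(0,1)$. Except in Section 2.1, limits are taken as
$$
\delta\to0\quad\text{and}\quad\epsilon\ln(1/\delta)\to0,
$$
or equivalently as $z\to\infty$ and $\epsilon z^2\to0$. Error terms are uniform in $p$ and $p_*$.

**Theorem 1.1.** *Uniformly over every $(\epsilon,\delta)$-ras and every $p\le b$,*
$$
\lambda\big(\gamma(p),\gamma(p/\rho),\gamma(p/\rho^2),\ldots\big)\le2+o(1).
$$

**Theorem 1.2.** *Let $G:\mathbb R\to(0,\infty)$ have a bounded, uniformly continuous logarithm. Suppose that*
$$
\lambda\big((G(x+2j))_{j\in\mathbb Z}\big)\le2\qquad\text{for every }x. \tag{4}
$$
*Then there is a two-stage $(\epsilon,\delta)$-ras, valid for all $p\in(0,1]$, with $\gamma(p)=G(x(p))+o(1)$ for all $p\le b$.*

Since $x(\rho p)=x(p)+2$, Theorem 1.1 shows that (4) is also necessary when $p_*<b$ is fixed. The two theorems have the following consequences.

- The largest gain at one value of $p$ is $2$.
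- If the gain must be at least $r\in(0,1)$ everywhere, the largest gain at one value is $1+\sqrt{1-r^2}$.
- With no knowledge of $p$, a gain of $1.99$ is possible for half of all $p$, a gain of $1.41$ for two thirds, and a gain of $1.23$ for three quarters. None of these fractions can be increased.

The upper bound lets the division of $\delta$ between the two tails depend on $p$. That device is due to Pratt [12], who used it to shorten the expected length of a fixed-sample interval at one parameter value; see also [15]. Here the width cannot vary, so the divisions at $p$ and $\rho p$ constrain each other. A related interaction occurs in fixed-sample estimation of a normal mean known to lie in an interval [16]. The link between such divisions and tridiagonal matrices is Wall's theory of chain sequences [14], and the part needed is proved below.

Section 2 constructs the algorithm, and Section 3 proves the lower bound. Section 4 computes the optimal gains, and Section 5 concludes.

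## 2 The two-stage algorithm

For an output $\hat p$, let $D=x(\hat p/\sqrt{1-\epsilon^2})$, with $D=-\infty$ if $\hat p\le0$. Because $(1\pm\epsilon)/\sqrt{1-\epsilon^2}=e^{\pm h}$, the output is *too large* exactly when $D>x(p)+1$. It is *too small* exactly when $D<x(p)-1$.

The variable
$$
A_k=\frac1{hk}\sum_{i=1}^k(1-pR_i)
$$
has mean $0$ and variance $q/(h^2k)$. It satisfies
$$
x(k/N_k)-x(p)=-h^{-1}\ln(1-hA_k). \tag{5}
$$
The right side increases with $A_k$, and equals $A_k+O(\epsilon)$ when $A_k$ is bounded.

**Lemma 2.1.** *Let $\kappa(v)=\ln\mathbb E\,e^{v(1-pR_1)}$. Then $\kappa(0)=\kappa'(0)=0$ and $\kappa''(0)=q$. On $[-1/4,1/4]$, $|\kappa'''|$ is bounded by an absolute constant.*

*Proof.* The values at $0$ come from the mean and variance of $R_1$. Summing a geometric series gives $\kappa(v)=v-\ln(1+(e^{pv}-1)/p)$. For complex $|v|\le1/2$, $|(e^{pv}-1)/p|\le e^{1/2}-1<1$. Hence $\kappa$ is analytic and bounded on this disk, uniformly in $p$, and Cauchy's estimate applies. ∎

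### 2.1 Using a guess

In this subsection $\delta$ and $p_*$ are fixed and $\epsilon\to0$. Think of $p_*$ as a guess for $p$. Whatever $p$ is, an estimate close to the guess can be wrong in only one direction. This suggests the following scheme, with parameters $0<u<v$.

**guess_dklr**

1. Set $k_1=\lceil u^2(1-p_*)/\epsilon^2\rceil$ and $\hat p_1=k_1/N_{k_1}$.
2. If $|x(\hat p_1)|\le1$, return $\sqrt{1-\epsilon^2}\,\hat p_1$.
3. Otherwise continue to $k_2=\lceil v^2\max\{1-\hat p_1,1-p_*\}/\epsilon^2\rceil$ ones in total, and return $\sqrt{1-\epsilon^2}\,k_2/N_{k_2}$.

**Theorem 2.2.** *If $Q(u)+2Q(v)<\delta$, then guess_dklr is an $(\epsilon,\delta)$-ras for all small $\epsilon$. Its running time at $p=p_*$ is*
$$
\frac{q}{p\epsilon^2}\left[u^2+2Q(u)(v^2-u^2)+o(1)\right].
$$

*Proof.* It suffices to bound the failure probability along sequences with $\epsilon\to0$, $q\to q_\infty$, and $x(p)\to\theta\in[-\infty,\infty]$. By Lemma 2.1, if $\epsilon^2k\to d>0$, then $A_k$ converges in law to $\mathsf N(0,q_\infty/d)$.

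If $\theta$ is infinite, the probability of returning in step 2 tends to $0$. If $\theta$ is finite, then $q_\infty=1-p_*$ and $A_{k_1}$ has limit $\mathsf N(0,u^{-2})$. An output from step 2 has $|D|\le1$. It cannot be too large when $x(p)\ge0$, or too small when $x(p)\le0$. So step 2 contributes at most $Q(u)+o(1)$.

Define $k_2$ by its formula whether or not step 3 is reached. Then $\epsilon^2k_2$ is bounded and tends in probability to $d=v^2\max\{q_\infty,1-p_*\}$. By Kolmogorov's maximal inequality, $A_{k_2}$ also has limit $\mathsf N(0,q_\infty/d)$. This variance is at most $v^{-2}$, so step 3 contributes at most $2Q(v)+o(1)$.

At $p=p_*$, step 3 is reached with probability $2Q(u)+o(1)$. By Wald's identity, the running time is the expected number of ones read divided by $p$. ∎

For $\delta=0.01$, take $u=2.35$ and $v=3.45$. The bracket is then $5.64$, against $z^2=6.63$. For $\delta=0.05$, the values $u=1.69$ and $v=2.85$ give $3.34$, against $z^2=3.84$.

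### 2.2 Tilting

For a general $G$, both the number of ones and the tilt will depend on the first stage. Fix $G$ as in Theorem 1.2, and fix $\eta\in(0,1)$. Constants in the rest of this section may depend on $G$, $\eta$, and $b$.

**Lemma 2.3.** *There is a bounded, uniformly continuous $\psi:\mathbb R\to[1,\infty)$ such that, for every $x$,*
$$
(1-\eta)\left[G(x-1)\psi(x-2)+G(x+1)\psi(x+2)\right]\le2\psi(x).
$$

*Proof.* Let $(Jf)(x)=G(x-1)f(x-2)+G(x+1)f(x+2)$. By (4), $J$ is a symmetric operator of norm at most $2$ on $\ell^2(x+2\mathbb Z)$. A row of $J^n$ therefore has $\ell^2$ norm at most $2^n$. It has at most $2n+1$ nonzero entries, so $0\le J^n\mathbf 1\le2^n\sqrt{2n+1}$.

Hence
$$
\psi=\sum_{n\ge0}\Big(\frac{1-\eta}{2}\Big)^nJ^n\mathbf 1
$$
is a uniformly convergent sum of bounded, uniformly continuous functions. It satisfies $\psi=\mathbf 1+\frac{1-\eta}2J\psi$. ∎

Set
$$
c=\frac{1-b}2,\qquad H=(1-\eta)^2G,\qquad s(y)=\ln\frac{\psi(y+1)}{\psi(y-1)}.
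$$
Both $\ln H$ and $s$ are bounded and uniformly continuous.

**tilted_dklr**

1. Set $k_1=\lceil cz^2/\epsilon^2\rceil$, $\hat p_1=k_1/N_{k_1}$, and $y=x(\hat p_1)$.
2. Continue reading until the total number of ones is
$$
k_2=\max\left\{k_1,\left\lceil(1-\hat p_1)(z^2-2\ln H(y))/\epsilon^2\right\rceil\right\}.
$$
3. Return $\hat p=\sqrt{1-\epsilon^2}\,\exp(hs(y)/z^2)\,k_2/N_{k_2}$.

For this output, $D=x(k_2/N_{k_2})+s(y)/z^2$. Every $k$ used is $O(z^2/\epsilon^2)$, so $kh^3=o(1)$.

### 2.3 Error probability

When $q\ge c/2$, write
$$
t_k=\frac{h^2k}{q},\qquad W_k=t_kA_k=\frac hq\sum_{i=1}^k(1-pR_i).
$$
Then $W_k$ is a centered random walk with variance $t_k$. For bounded $u$ and $t_k=O(z^2)$, Lemma 2.1 gives
$$
\ln\mathbb E\,e^{uW_k}=k\kappa(uh/q)=u^2t_k/2+o(1). \tag{6}
$$

**Lemma 2.4.**

*(a) Let $\bar q=\max\{q,c/2\}$. For all $p$ and bounded $a\ge0$,*
$$
\mathbb P(|A_{k_1}|>a)\le(2+o(1))\exp\big(-a^2cz^2/(2\bar q)\big).
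$$

*(b) If $q\ge c/2$, $t_k=\Theta(z^2)$, and $a=t_k+O(1)$, then for either sign*
$$
\mathbb P(\pm W_k>a)=(1+o(1))\frac{e^{t_k/2-a}}{\sqrt{2\pi t_k}}.
$$

*Proof.* For (a), apply the Chernoff bound to $\sum_{i\le k_1}(1-pR_i)$ with parameter $\pm ah/\bar q$. By Lemma 2.1, the exponent is at most $-a^2h^2k_1/(2\bar q)+o(1)$. Also $h^2k_1\ge cz^2$.

Part (b) follows the method of Bahadur and Ranga Rao [2]. Take the plus sign, the other being the same. Let $\tilde{\mathbb E}$ refer to the measure with density proportional to $e^{W_k}$. By (6),
$$
\mathbb P(W_k>a)=e^{t_k/2-a+o(1)}\,\tilde{\mathbb E}f(W_k-a),\qquad f(w)=e^{-w}\mathbf 1(w>0).
$$
Under the new measure the $R_i$ are independent geometric variables with parameter $1-qe^{-hp/q}=p(1+O(h))$. So the third absolute central moments of the summands of $W_k$ add to $O(kh^3)=o(1)$. By Lemma 2.1, the mean and variance of $W_k$ are both $t_k+o(1)$.

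The function $f$ has total variation $2$. By the Berry–Esseen theorem, replacing $W_k$ by a normal variable with the same mean and variance changes $\tilde{\mathbb E}f(W_k-a)$ by $o(t_k^{-3/2})$. For that normal variable the expectation is $(1+o(1))/\sqrt{2\pi t_k}$. ∎

**Theorem 2.5.** *Uniformly in $p\in(0,1]$, tilted_dklr fails with probability at most $(1-\eta+o(1))\delta$.*

*Proof.* Let $\theta=x(p)$. First suppose $q<c/2$. By Lemma 2.4(a) and (3), $|A_{k_1}|\le0.9$ except with probability $O(e^{-0.81z^2})=o(\delta)$. On that event $1-\hat p_1\le c/2+O(\epsilon)$. Then $k_2=k_1$ and $|D-\theta|\le0.9+o(1)$, so the output is correct.

Now suppose $q\ge c/2$. Use one prime for values at $k_1$ and two primes for values at $k_2$. Note that $cz^2\le t'\le2z^2+o(1)$.

By Lemma 2.4(a), the event $|A'|>2/\sqrt c$ has probability $o(\delta)$, and it is excluded from here on. Then $1-\hat p_1=q(1+O(\epsilon))$, and so
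$$
y=\theta+A'+O(\epsilon),\qquad t''=\max\{t',\,z^2-2\ln H(y)\}+o(1). \tag{7}
$$
By (5), an output that is too large satisfies
$$
W''>t''(1-s(y)/z^2)-o(1). \tag{8}
$$

The first step is to show that such an output almost always has $A'$ close to $1$. Let $v=\pm z^{-1/2}$ and
$$
Z=\exp\Big((1+v)W'-\tfrac12(1+v)^2t'+(W''-W')-\tfrac12(t''-t')\Big).
$$
Since $k_2$ is determined by the first stage, two uses of (6) give $\mathbb E(Z)=1+o(1)$. Rearranging,
$$
\ln Z=W''-t''/2+vt'(A'-1)-v^2t'/2.
$$
If (8) holds and $v(A'-1)>v^2$, this is at least $z^2/2+cz/2-O(1)$. Apply Markov's inequality for each sign of $v$ and use (3). The probability that the output is too large and $|A'-1|>z^{-1/2}$ is then $o(\delta)$.

It remains to bound the event $E$ that the output is too large and $|A'-1|\le z^{-1/2}$. Define the constants
$$
\tau=\max\{t',\,z^2-2\ln H(\theta+1)\},\qquad a=\tau\big(1-s(\theta+1)/z^2\big).
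$$
On $E$, uniform continuity together with (7) and (8) gives $t''=\tau+o(1)$ and $W''>a-o(1)$. Choose a nonrandom $k$ such that $t_k=\tau+o(1)$, and $k\ge k_2$ on $E$.

On $E$, conditionally on the first $k_2$ draws, $W_k-W''$ has mean $0$ and variance $o(1)$. By Chebyshev's inequality it exceeds $-o(1)$ with probability $1-o(1)$. Lemma 2.4(b) now yields
$$
\mathbb P(E)\le(1+o(1))\,\mathbb P(W_k>a-o(1))=(1+o(1))\frac{\exp\big(-\tau[1/2-s(\theta+1)/z^2]\big)}{\sqrt{2\pi\tau}}.
$$
The last fraction decreases in $\tau$, so $\tau$ may be replaced by $z^2-2\ln H(\theta+1)$. By (3), the output is too large with probability at most
$$
\frac\delta2H(\theta+1)e^{s(\theta+1)}+o(\delta).
$$

The same argument, with $-A$, $-W$, $-s$, and $\theta-1$ in place of $A$, $W$, $s$, and $\theta+1$, bounds the probability that the output is too small by $\frac\delta2H(\theta-1)e^{-s(\theta-1)}+o(\delta)$. The two bounds add to
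$$
\frac\delta2\cdot\frac{H(\theta+1)\psi(\theta+2)+H(\theta-1)\psi(\theta-2)}{\psi(\theta)}+o(\delta).
$$
By Lemma 2.3 this is at most $(1-\eta+o(1))\delta$. ∎

### 2.4 Running time

*Proof of Theorem 1.2.* Let $p\le b$, so that $q\ge2c$ and $t'\le z^2/2+o(1)$. By Lemma 2.4(a), $|A'|\le z^{-1/2}$ except with probability $O(e^{-cz/2})=o(z^{-2})$. On that event (7) gives $t''=z^2-2\ln H(x(p))+o(1)$. In every case $t''=O(z^2)$. By Wald's identity,
$$
\mathbb E_p(T)=\frac{\mathbb E(k_2)}p=\frac{q\,\mathbb E(t'')}{ph^2}=\frac q{p\epsilon^2}\left[z^2-2\ln H(x(p))+o(1)\right].
$$
So the gain is $(1-\eta)^2G(x(p))+o(1)$. By Theorem 2.5, the scheme is an ras once $\delta$ and $\epsilon\ln(1/\delta)$ are below a threshold depending on $G$, $\eta$, and $b$. Letting $\eta$ tend to $0$ slowly enough completes the proof. ∎

## 3 Lower bound

Fix any $(\epsilon,\delta)$-ras. The running time at $p$ will be compared with the errors near $pe^{-h}$ and $pe^h$. Comparing three parameter values in this way goes back to Hoeffding [7]. To obtain the constant term, the errors are averaged over a normal window whose width matches the noise in the estimate.

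Let $\phi(u)=ze^{-z^2u^2/2}/\sqrt{2\pi}$, and define
$$
\alpha(p)=\int_{-1}^1\phi(u)\,\mathbb P_{pe^{hu}}(\text{too large})\,du,\qquad
\beta(p)=\int_{-1}^1\phi(u)\,\mathbb P_{pe^{hu}}(\text{too small})\,du.
$$
Since the scheme is an ras,
$$
\alpha(p)+\beta(p)\le\delta. \tag{9}
$$

**Lemma 3.1.** *Uniformly over all schemes and all $p\le b$,*
$$
\gamma(p)\le\frac2\delta\sqrt{\alpha(pe^{-h})\,\beta(pe^h)}+o(1).
$$

*Proof.* Take $p_*=p$, and abbreviate $\alpha=\alpha(pe^{-h})$ and $\beta=\beta(pe^h)$. Unmarked probabilities and expectations are at mean $p$.

Let $S$ and $F$ count the ones and zeros read by time $T$. The likelihood ratio of mean $pe^{ht}$ to mean $p$ at that time is
$$
\Lambda(t)=e^{htS}\big((1-pe^{ht})/q\big)^F.
$$
For small $v$, Taylor's theorem gives $\ln((1-pe^v)/q)=-pv/q-pv^2/(2q^2)+O(p|v|^3)$. Hence, for $|t|\le2$,
$$
\ln\Lambda(t)=tW-t^2V/2+O(\epsilon V),\qquad W=h\Big(S-\frac{pF}q\Big),\quad V=\frac{h^2pF}{q^2}. \tag{10}
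$$
The error term is $o(1)$ whenever $V=O(z^2)$. Set
$$
K=z^{1/3},\qquad Y=\frac{z^2-V}2,\qquad\mathcal G=\{|V-z^2|\le K,\ |W|\le zK\},\qquad M=\mathbb E[e^Y;\mathcal G].
$$

*Step 1: $M\le2\sqrt{\alpha\beta}/\delta+o(1)$.* At mean $pe^{h(u-1)}$ the output is too large when $D>u$. At mean $pe^{h(u+1)}$ it is too small when $D<u$. So for $|\sigma|\le K/2$,
$$
e^\sigma\alpha+e^{-\sigma}\beta\ge\mathbb E\int_{-1}^1\phi(u)\min\{e^\sigma\Lambda(u-1),\,e^{-\sigma}\Lambda(u+1)\}\,du.
$$
On $\mathcal G$, substitute $y=W-uV$ and keep only $|y|\le K$. This range has $u=O(K/z)$, so it lies in $[-1,1]$. By (10), the integrand there is
$$
\frac z{\sqrt{2\pi}}\exp\Big(-\frac V2-|y-\sigma|+\frac{W^2-y^2}{2V}-\frac{z^2(W-y)^2}{2V^2}+o(1)\Big).
$$
The last two fractions differ by $O(K^3/z^2+K^2/z)=o(1)$. Also $|du|=dy/V$ and $\int_{-K}^Ke^{-|y-\sigma|}\,dy=2-o(1)$. By (3), the integral is at least $(1-o(1))\delta e^Y$. Therefore
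$$
M\le(1+o(1))(e^\sigma\alpha+e^{-\sigma}\beta)/\delta.
$$
If the two terms can be made equal with $|\sigma|\le K/2$, their sum is then $2\sqrt{\alpha\beta}$. Otherwise one of the choices $\sigma=\pm K/2$ makes their sum at most $2e^{-K/2}\delta$, because $\alpha,\beta\le\delta$. This proves the claim. In particular, $M\le2+o(1)$.

*Step 2: the event $\{V\le z^2+K\}\setminus\mathcal G$ has probability $o(z^{-2})$.* If $V\le z^2+K$ and $|W|>zK$, then one of $\Lambda(\pm1/z)$ is at least $e^{K-1}$. Both have mean $1$, so this has probability at most $2e^{1-K}$.

What remains is $E=\{V<z^2-K,\ |W|\le zK\}$. Let $\mathcal T$ be the set of multiples of $z^{-2}$ in $[-2,2]$. On $E$, put $u=W/z^2=o(1)$. Take the first point of $\mathcal T$ strictly above $u+1$ and the last point strictly below $u-1$. These are more than $2$ apart, so one of them, say $t$, has $|D-t|>1$.

Since $|t-u|\le1+z^{-2}$ and $t^2=1+o(1)$, (10) gives, for large $z$,
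$$
\ln\Lambda(t)\ge\frac{z^2}2\big(u^2-(t-u)^2\big)+\frac{t^2K}2-o(1)\ge-\frac{z^2}2+\frac K3.
$$
Each $\mathbb E[\Lambda(t);|D-t|>1]$ is a failure probability of the scheme. Hence
$$
\mathbb P(E)\,e^{-z^2/2+K/3}\le\sum_{t\in\mathcal T}\mathbb E[\Lambda(t);|D-t|>1]\le(4z^2+1)\delta.
$$
By (3), $\mathbb P(E)=O(ze^{-K/3})=o(z^{-2})$.

*Step 3: $\gamma(p)\le M+o(1)$.* Write $\gamma=\gamma(p)$. There is nothing to prove unless $\gamma\ge1/z$. In that case Wald's identity $\mathbb E(F)=q\,\mathbb E(T)$ and (2) give
$$
\mathbb E(Y)=\ln\gamma+o(1).
$$
Always $Y\le z^2/2$, and $Y<0$ when $V>z^2+K$. So Step 2 gives $\mathbb E[Y^+;\mathcal G^c]=o(1)$. It follows that
$$
\mathbb E[Y;\mathcal G]\ge\ln\gamma-o(1),\qquad\mathbb E(Y^+)\le M+o(1)\le3.
$$
Thus $\mathbb E(Y^-)\le4+\ln z$, and Markov's inequality gives $\mathbb P(V>z^2+K)=o(1)$. With Step 2, $\mathbb P(\mathcal G)=1-o(1)$.

Now integrate the tangent line bound $e^Y\ge\gamma(1+Y-\ln\gamma)$ over $\mathcal G$. Using $\gamma\ln\gamma\ge-1/e$,
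$$
M\ge\gamma\big(\mathbb P(\mathcal G)-o(1)\big)+\mathbb P(\mathcal G^c)\,\gamma\ln\gamma\ge(1-o(1))\gamma-o(1).
$$
Since $M$ is bounded, $\gamma\le M+o(1)$. Steps 1 and 3 prove the lemma. ∎

*Proof of Theorem 1.1.* Let $p_j=p/\rho^j$ and $v_j=p_je^h$, so that $p_je^{-h}=v_{j+1}$. Lemma 3.1 and the inequality between arithmetic and geometric means give
$$
2\gamma(p_j)a_ja_{j+1}\le\frac2\delta\left[\beta(v_j)a_j^2+\alpha(v_{j+1})a_{j+1}^2\right]+o(1)(a_j^2+a_{j+1}^2),
$$
uniformly in $j\ge0$. Sum over $j$. By (9), the coefficient of each $a_j^2$ is at most $2+o(1)$. ∎

## 4 Optimal speedups

Questions about running time now reduce to eigenvalue computations. The function $\lambda$ is monotone, homogeneous, and subadditive. A sequence of $m$ ones gives the adjacency matrix of a path on $m+1$ vertices, for which $\lambda=2\cos(\pi/(m+2))$. An infinite sequence of ones has $\lambda=2$. Write
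$$
\Gamma_m=\sec\frac\pi{m+2}.
$$

**Corollary 4.1.** *Fix $w\ge0$ and $p_*\le b$, and let $m=\lfloor w\rfloor+1$. The largest gain that an ras can have throughout $[p_*\rho^{-w},p_*]$ is $\Gamma_m+o(1)$. In particular, for each $p\le b$, the infimum over all schemes is*
$$
\inf\mathbb E_p(T)=\frac{1-p}{p\epsilon^2}\left[2\ln\frac1\delta-\ln\ln\frac1\delta-\ln(4\pi)+o(1)\right].
$$

*Proof.* The window contains $m$ consecutive points $p_*/\rho^j$, so Theorem 1.1 bounds the gain by $\Gamma_m+o(1)$.

For the converse, take a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2w,0]$ and vanishes outside an open interval of length $2m$. At most $m$ consecutive terms of $(\chi(x+2j))_j$ are nonzero. So for any $\zeta\in(0,1)$,
$$
G=(1-\zeta)\Gamma_m\chi+\zeta \tag{11}
$$
satisfies (4). Apply Theorem 1.2 and let $\zeta\to0$.

The last claim is the case $w=0$. Here $\Gamma_1=2$, and (3) gives $z^2=2\ln(1/\delta)-\ln\ln(1/\delta)-\ln\pi+o(1)$. ∎

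The next result gives the exact cost of relying on a guess that may be wrong.

**Corollary 4.2.** *Fix $p_*<b$ and $0<r<1<g$. There are schemes with $\gamma(p_*)\ge g-o(1)$ and $\gamma(p)\ge r-o(1)$ for all $p\le b$ if and only if*
$$
(g-1)^2+r^2\le1.
$$

*Proof.* Let $\xi=r/g$. The matrix of the sequence $(\ldots,r,r,g,r,r,\ldots)$ has the positive, square-summable eigenvector $(\ldots,\xi^2,\xi,1,1,\xi,\xi^2,\ldots)$, with eigenvalue $g+r^2/g$. By the Schur test, this eigenvalue is the norm. It is at most $2$ exactly under the stated condition.

If the norm exceeds $2$, so does the norm of some finite section. The corresponding points $p_*\rho^j$ lie below $b$ for small $\epsilon$, and Theorem 1.1 rules out the schemes. Otherwise apply Theorem 1.2 to $G(x)=r+(g-r)\max\{1-|x|,0\}$. ∎

No guess is needed to beat (1) for most $p$. Fix $p_0\in(0,b)$, and measure fractions and averages on $[p_0,b]$ uniformly in $\ln p$.

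**Corollary 4.3.** *If $m\ge1$ and $\Gamma_{m+1}<g<\Gamma_m$, then the largest fraction of $[p_0,b]$ on which an ras can have gain at least $g$ is $m/(m+1)+o(1)$. The average gain of any ras over $[p_0,b]$ is at most $1+o(1)$.*

*Proof.* By Theorem 1.1, eventually no $m+1$ consecutive points $p/\rho^j\le b$ all have gain at least $g$. Taking a constant vector $(a_j)$ in the same theorem shows that the gains at $n$ consecutive points add to at most $(1+o(1))(n+1)$. The number of such points in $[p_0,b]$ tends to infinity. Averaging over the starting point $p\in(b/\rho,b]$ proves both upper bounds.

To attain the fraction, use (11) with a continuous $\chi:\mathbb R\to[0,1]$ of period $2(m+1)$. Let it equal $1$ on $[\zeta,2m-\zeta]$ and $0$ on $[2m,2m+2]$. Each sequence $(\chi(x+2j))_j$ then splits into blocks of at most $m$ nonzero terms, so (4) holds. For small $\zeta$, $G>g$ wherever $\chi=1$. Apply Theorem 1.2 and let $\zeta\to0$. ∎

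**Table 1.** Limiting optimal gains. The saving is the amount subtracted from $z^2$ in (1). Any gain just below $\Gamma_m$ is attainable on the listed fraction of values of $p$, and on no larger fraction.

| $m$ | Gain $\Gamma_m$ | Saving $2\ln\Gamma_m$ | Fraction of $p$ |
|---|---|---|---|
| 1 | 2.000 | 1.386 | 1/2 |
| 2 | 1.414 | 0.693 | 2/3 |
| 3 | 1.236 | 0.424 | 3/4 |
| 4 | 1.155 | 0.288 | 4/5 |
| 9 | 1.042 | 0.083 | 9/10 |

## 5 Conclusion

As $\delta\to0$, the CLT count behind the speedup $1/(1-p)$ is optimal to leading order, and it is optimal through the constant term on average over $p$. It is not a lower bound at individual values of $p$. There a scheme can save up to $(2\ln2+o(1))(1-p)/(p\epsilon^2)$ further samples. The savings that can be had at once are determined by whether their tridiagonal matrix has norm at most $2$. A two-stage DKLR algorithm with a data-dependent tilt attains them, so more stages give no improvement at this order.

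The characterization requires small $\delta$, small $\epsilon\ln(1/\delta)$, and $p$ bounded away from $1$. At a fixed level such as $\delta=0.05$, Theorem 2.2 beats the CLT count by a constant factor at a prescribed $p$, but the best factor is not determined here.
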